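# A short trigonometric convergence proof for the LME-HS method for a class of complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem of Xie and Li for the lopsided modified Euler-extrapolated Hermitian and skew-Hermitian splitting (LME-HS) method. The coefficient matrix is $W+iT$, where $W$ is real symmetric positive definite and $T\neq0$ is real symmetric positive semi-definite. For $\theta\in(0,\frac\pi2)$, the method converges for every initial guess if and only if $\theta+2\arctan\mu_{\max}<\pi$, where $\mu_{\max}$ is the largest eigenvalue of $W^{-1}T$. The proof rests on one product-to-sum identity. It needs neither differentiation nor the original hypothesis $WT=TW$. The same identity gives the exact spectral radius and the optimal parameter. The published formulas for these two quantities fail in general, and we correct them.

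2000 Mathematics Subject Classification. **65F10**, 65F15.

Keywords. complex symmetric matrix, splitting iteration, spectral radius, optimal parameter.

## 1 Introduction

This paper concerns the linear system

$$Ax\equiv(W+iT)x=b,\qquad x,b\in\mathbb C^n. \tag{1.1}$$

Throughout, $W\in\mathbb R^{n\times n}$ is symmetric positive definite, $T\in\mathbb R^{n\times n}$ is symmetric positive semi-definite and nonzero, and $i=\sqrt{-1}$. Damped wave propagation and structural dynamics both lead to systems of this type; see [2, 7].

Many solvers for (1.1) descend from the Hermitian and skew-Hermitian splitting (HSS) method of Bai, Golub and Ng [1]. Bai, Benzi and Chen [2] modified it so that both subsystems have real positive definite matrices, and Li, Yang and Wu [3] gave a lopsided variant. Hezari et al. [4] and Li and Ma [5] multiplied (1.1) by a complex scalar before splitting it, and Salkuyeh and Siahkolaei [6] alternated two such splittings. Building on [5], Xie and Li [7] introduced the LME-HS method. Related double-step schemes with quasi-optimal parameters appear in [8, 9], of which we have consulted only the abstracts.

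The main result of [7] is a spectral radius formula and an accompanying convergence criterion [7, Theorems 3.1 and 3.2]. The proof given there is the only one we know. It assumes $WT=TW$, differentiates a rational function, treats three positions of the critical point, and uses a second auxiliary function to obtain the criterion. We replace these steps by the identity

$$\tan\varphi\,\cot(\theta+\varphi)=\frac{\sin(\theta+2\varphi)-\sin\theta}{\sin(\theta+2\varphi)+\sin\theta}. \tag{1.2}$$

When $\tan\varphi$ is an eigenvalue of $W^{-1}T$, the left side is an eigenvalue of the iteration matrix. The right side shows that its modulus is below one exactly when the sine of $\theta+2\varphi$ is positive, and that it is largest when this sine is largest.

We obtain the convergence criterion in full, with its converse and without commutativity. The spectral radius formula cannot be proved as printed, because its second branch is false even for diagonal matrices. We prove an exact formula that contains the first branch and determines when the second is valid. The optimal parameter of [7, Corollary 3.1] also needs a correction, which we supply.

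Several ingredients are known. The rational expression for the eigenvalues is in [7]. It is also the limiting case $\alpha=\tan\theta$, $\beta=0$ of [6, Eq. (16)], where it is derived without commutativity by the similarity transformation we use. The sufficient conditions in [6] come from bounding two factors separately, whereas (1.2) handles their product exactly. Describing the eigenvalues of a definite pair by angles is classical; see Stewart [10]. Choosing a parameter by balancing two monotone eigenvalues is standard and occurs in [6, 7]. Our contribution is the use of (1.2), together with the two corrections.

Section 2 recalls the method and Section 3 contains the proofs. Section 4 gives counterexamples to the printed formulas, and Section 5 concludes.

## 2 The LME-HS iteration method

The method alternates between a splitting of (1.1) and a splitting of (1.1) multiplied by $-ie^{i\theta}$.

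**Algorithm 2.1 (The LME-HS method [7]).** Choose $\theta\in(0,\frac\pi2)$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\dots$, solve

$$\begin{cases} Wx^{(k+\frac12)}=-iTx^{(k)}+b,\\[2pt] (\sin\theta\,W+\cos\theta\,T)x^{(k+1)}=i(\cos\theta\,W-\sin\theta\,T)x^{(k+\frac12)}-ie^{i\theta}b. \end{cases} \tag{2.1}$$

Both matrices on the left are positive definite. The matrix $A$ is nonsingular because its Hermitian part is $W$, and $A^{-1}b$ is a fixed point of both half-steps. Each full step therefore multiplies the error by

$$Q(\theta)=(\sin\theta\,W+\cos\theta\,T)^{-1}(\cos\theta\,W-\sin\theta\,T)W^{-1}T. \tag{2.2}$$

So the method is convergent, meaning that it converges to $A^{-1}b$ for every $x^{(0)}$, if and only if $\rho(Q(\theta))<1$. The associated preconditioner is

$$B(\theta)=\frac1{\sin\theta}(I-iTW^{-1})^{-1}(\sin\theta\,W+\cos\theta\,T).$$

## 3 Convergence analysis and preconditioning properties

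The matrix $W^{-1}T$ is similar to the nonzero symmetric positive semi-definite matrix $W^{-1/2}TW^{-1/2}$. Hence it has a basis of eigenvectors $v_1,\dots,v_n$, with eigenvalues

$$0\le\mu_{\min}=\mu_1\le\dots\le\mu_n=\mu_{\max},\qquad \mu_n>0.$$

For $1\le j\le n$, put $\varphi_j=\arctan\mu_j\in[0,\frac\pi2)$ and $s_j=\sin(\theta+2\varphi_j)$. Also put

$$\varphi_0=\frac\pi4-\frac\theta2,\qquad \mu_0=\tan\varphi_0=\frac{1-\sin\theta}{\cos\theta}.$$

**Lemma 3.1.** Let $W,T$ be as in (1.1) and $\theta\in(0,\frac\pi2)$. The eigenvalues of $Q(\theta)$ are

$$\lambda_j=\frac{\mu_j-\mu_j^2\tan\theta}{\tan\theta+\mu_j}=\tan\varphi_j\cot(\theta+\varphi_j)=\frac{s_j-\sin\theta}{s_j+\sin\theta},\qquad 1\le j\le n, \tag{3.1}$$

and $s_j+\sin\theta>0$.

*Proof.* Substituting $Tv_j=\mu_jWv_j$ into (2.2) gives $Q(\theta)v_j=\lambda_jv_j$, where

$$\lambda_j=\mu_j\,\frac{\cos\theta-\mu_j\sin\theta}{\sin\theta+\mu_j\cos\theta}=\frac{2\sin\varphi_j\cos(\theta+\varphi_j)}{2\cos\varphi_j\sin(\theta+\varphi_j)}.$$

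By the product-to-sum formulas, the last numerator is $s_j-\sin\theta$ and the last denominator is $s_j+\sin\theta$. This denominator is positive since $0\le\varphi_j<\frac\pi2$ and $0<\theta+\varphi_j<\pi$. Q.E.D.

As in [7], write $\rho_1=\max\{|\lambda_1|,|\lambda_n|\}$.

**Theorem 3.1.** Let $W,T$ be as in (1.1) and $\theta\in(0,\frac\pi2)$. Among $\varphi_1,\dots,\varphi_n$, let $\varphi_m$ be an angle nearest to $\varphi_0$. Then

$$\rho(Q(\theta))=\max\{\lambda_m,-\lambda_n\}=\max\{\lambda_m,\rho_1\}. \tag{3.2}$$

Moreover:

1) $\rho(Q(\theta))=\rho_1$ if $\mu_0\le\mu_{\min}$ or $\mu_0\ge\mu_{\max}$;

2) $\lambda_m\le\mu_0^2$, with equality if and only if $\mu_0$ is an eigenvalue of $W^{-1}T$.

*Proof.* We have $s_j=\cos(2|\varphi_j-\varphi_0|)$ with $2|\varphi_j-\varphi_0|<\pi$. The fraction $\frac{s-\sin\theta}{s+\sin\theta}$ increases strictly with $s>-\sin\theta$. Thus $\lambda_j$ is a strictly decreasing function of the distance $|\varphi_j-\varphi_0|$, and the value of this function at distance zero is $\frac{1-\sin\theta}{1+\sin\theta}=\mu_0^2$. This shows that $\lambda_m=\max_j\lambda_j$ and proves 2).

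If $\lambda_j<0$, then $\cot(\theta+\varphi_j)<0$, so $\varphi_n\ge\varphi_j>\frac\pi2-\theta>\varphi_0$. Then $\varphi_n$ is at least as far from $\varphi_0$ as $\varphi_j$ is, and $\lambda_n\le\lambda_j$. This proves the first equality in (3.2). The second follows from $-\lambda_n\le\rho_1\le\rho(Q(\theta))$. In the situation of 1) we may take $m=1$ or $m=n$, so $\lambda_m\le\rho_1$. Q.E.D.

**Remark 3.1.** Part 1) is the first branch of [7, Eq. (3.1)]. The second branch asserts that $\rho(Q(\theta))=\mu_0^2$ whenever $\mu_{\min}\le\mu_0\le\mu_{\max}$. By (3.2) and part 2), this equality holds precisely when either $\rho_1=\mu_0^2$, or $\rho_1<\mu_0^2$ and $\mu_0$ is an eigenvalue of $W^{-1}T$. The expression $\max\{\rho_1,\mu_0^2\}$, which appears inside the proof in [7], is always an upper bound for $\rho(Q(\theta))$ but need not equal it.

**Theorem 3.2.** Let $W,T$ be as in (1.1) and $\theta\in(0,\frac\pi2)$. The LME-HS method is convergent if and only if

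$$\theta+2\arctan\mu_{\max}<\pi,\qquad\text{or equivalently}\qquad \cot\theta>\frac{\mu_{\max}^2-1}{2\mu_{\max}}. \tag{3.3}$$

In particular, if $\mu_{\max}\le1$, it is convergent for every $\theta\in(0,\frac\pi2)$.

*Proof.* Since $\sin\theta>0$ and $0<\theta+2\varphi_j<\frac{3\pi}2$, Lemma 3.1 gives

$$|\lambda_j|<1\iff|s_j-\sin\theta|<s_j+\sin\theta\iff s_j>0\iff\theta+2\varphi_j<\pi.$$

This holds for all $j$ exactly when $\theta<\pi-2\varphi_n$. Taking cotangents of these two angles, which lie in $(0,\pi)$, gives the second form of (3.3). Its right side is nonpositive when $\mu_{\max}\le1$. Q.E.D.

To describe the optimal parameter, put $p_j=(\mu_j+\mu_n)(1-\mu_j\mu_n)$, $q_j=\mu_j^2+\mu_n^2$ and

$$\theta_j=\arctan\frac{p_j+\sqrt{p_j^2+8\mu_j\mu_nq_j}}{2q_j},\qquad 1\le j\le n.$$

**Corollary 3.1.** Let $W,T$ be as in (1.1). The unique minimizer of $\rho(Q(\theta))$ on $(0,\frac\pi2)$ is

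$$\theta^*=\max_{1\le j\le n}\theta_j,\qquad\text{and}\qquad \rho(Q(\theta^*))=\frac{\mu_{\max}^2\tan\theta^*-\mu_{\max}}{\tan\theta^*+\mu_{\max}}. \tag{3.4}$$

*Proof.* Let $\theta$ run from $0$ to $\frac\pi2$. If $\mu_j>0$, then $\lambda_j=\tan\varphi_j\cot(\theta+\varphi_j)$ decreases continuously and strictly from $1$ to $-\mu_j^2$. If $\mu_j=0$, it vanishes identically. Hence $\lambda_j+\lambda_n$ has exactly one zero in $(0,\frac\pi2)$, where it passes from positive to negative. With $t=\tan\theta$, clearing denominators turns $\lambda_j+\lambda_n=0$ into

$$q_jt^2-p_jt-2\mu_j\mu_n=0.$$

The product of the roots is nonpositive, so the positive root is the larger one, and the zero is $\theta_j$.

Choose $\ell$ with $\theta_\ell=\theta^*$. We may assume $\mu_\ell>0$, since otherwise $\lambda_n(\theta^*)=0$ and $\ell=n$ serves as well. At $\theta^*$ we have $\lambda_j\le-\lambda_n=\lambda_\ell$ for every $j$, so (3.2) gives $\rho(Q(\theta^*))=-\lambda_n=\lambda_\ell$. Both $-\lambda_n$ and $\lambda_\ell$ are lower bounds for $\rho(Q(\theta))$ at every $\theta$. The first grows strictly when $\theta$ is increased, and the second grows strictly when $\theta$ is decreased. Q.E.D.

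**Remark 3.2.** The parameter in [7, Corollary 3.1] is $\theta_1$. By the proof above, $\theta_j\le\theta_1$ if and only if $\lambda_j(\theta_1)\le-\lambda_n(\theta_1)=\lambda_1(\theta_1)$. So $\theta_1$ is optimal exactly when $\lambda_1$ is the largest eigenvalue of $Q(\theta_1)$. This is the case, for instance, if $\mu_0\le\mu_{\min}$ at $\theta=\theta_1$.

The last result recovers [7, Theorem 3.3], again without commutativity.

**Theorem 3.3.** Let $W,T$ be as in (1.1) and $\theta\in(0,\frac\pi2)$. The eigenvalues of $B(\theta)^{-1}A$ are the real numbers

$$\beta_j=1-\lambda_j=\frac{2\sin\theta}{s_j+\sin\theta}\ge\frac{2\sin\theta}{1+\sin\theta},\qquad 1\le j\le n.$$

*Proof.* Since $(I-iTW^{-1})A=W+TW^{-1}T$, we have

$$B(\theta)^{-1}A=\sin\theta\,(\sin\theta\,W+\cos\theta\,T)^{-1}(W+TW^{-1}T)=I-Q(\theta).$$

Now apply Lemma 3.1 and $s_j\le1$. Q.E.D.

## 4 Numerical examples

The following examples are computed exactly. In each of them $W=I$, so all hypotheses of [7] hold, including $WT=TW$.

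**Example 1.** Let $\sin\theta=\frac35$. Then $\mu_0=\frac12$ and $\lambda_j=\mu_j(4-3\mu_j)/(3+4\mu_j)$. Both matrices below satisfy $\mu_{\min}<\mu_0<\mu_{\max}$.

| $T$ | $Q(\theta)$ | $\rho(Q(\theta))$ | Value from [7, Eq. (3.1)] |
|---|---|---|---|
| $\mathrm{diag}(0,\frac43)$ | $0$ | $0$ | $\frac14$ |
| $\mathrm{diag}(0,\frac12,3)$ | $\mathrm{diag}(0,\frac14,-1)$ | $1$ | $\frac14$ |

Thus the printed formula can err in either direction. In the second row it predicts convergence although the method is not convergent. There $\cot\theta=\frac43$ lies exactly on the boundary of (3.3).

**Example 2.** Let $T=\mathrm{diag}(0,\frac12,1)$. The parameter of [7] is $\theta_1=\frac\pi4$, and $Q(\theta_1)=\mathrm{diag}(0,\frac16,0)$. Corollary 3.1 gives instead

$$\tan\theta^*=\tan\theta_2=\frac{3+\sqrt{89}}{10},\qquad \rho(Q(\theta^*))=\frac{\sqrt{89}-9}{4}\approx0.108<\frac16.$$

The matrix $T=\mathrm{diag}(0,1,1)$ has the same extreme eigenvalues but has $\theta^*=\frac\pi4$. Therefore no formula in $\mu_{\min}$ and $\mu_{\max}$ alone gives the optimal parameter in general.

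## 5 Conclusions

For the systems (1.1) and $\theta\in(0,\frac\pi2)$, identity (1.2) expresses each eigenvalue of the LME-HS iteration matrix through the single quantity $\sin(\theta+2\varphi_j)$. Its sign gives the convergence theorem of Xie and Li, with its converse and without commutativity. Its size gives the exact spectral radius (3.2), from which the optimal parameter (3.4) follows. These two formulas replace the corresponding ones in [7], which hold only under the conditions in Remarks 3.1 and 3.2.
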